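# The Tradeoff Between Bits and Iterations in Distributed Subgradient Methods With Static Quantization of Relative State

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how the speed of the distributed subgradient method depends on the resolution with which agents sense their relative states. The local costs are convex and 1-Lipschitz on $\mathbb R^D$, the edge weights are prescribed and have spectral gap $\delta$, and the stepsize is constant. Every coordinate of every relative state passes through the same odd monotone $b$-bit quantizer. The quantizer and the stepsize may be chosen freely, provided that the network-averaged error is asymptotically at most $\varepsilon$ from every initial state. For $\delta\le 2^{-10}$ and $2^{b-1}\le\sqrt{D/\delta}$, we prove that the best worst-case number of iterations from distance $R\ge4\varepsilon$ is
$$\Theta\Big(\frac{R^2}{\delta\varepsilon^2}\Big(\frac D\delta\Big)^{2^{-b}}\Big),$$
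with absolute constants. Thus the sign of relative state is slower than the exact relative state by a factor of order $\sqrt{D/\delta}$, and each further bit takes a square root of this factor. For the sign algorithm with $D\ge2$, the lower bound extends to the last and averaged iterates under all nonincreasing stepsizes, provided that one step cannot move an agent by more than $R/4$.

**Index Terms**—Distributed optimization, sign of relative state, static quantizers, lower bounds, spectral gap, chattering.

## I. INTRODUCTION

In many multi-agent systems, an agent learns about a neighbor through a coarse sensor of their relative state. The agents may nevertheless have to minimize an average of private convex costs. The distributed subgradient method [3] solves this problem when relative states are exact. It is natural to ask what is lost when they are not.

Zhang, You and Başar [1] showed that the sign of the relative state is enough. They viewed the resulting algorithm as a subgradient method for an exact penalty, and proved that its error decays with the iteration count as fast as that of the classical method. They pointed out that the algorithm extends to vector states and multi-level quantizers, and left open the tradeoff between convergence and the amount of information. The sign iteration also appears in Ben-Ameur, Bianchi and Jakubowicz [2], who characterized exactness of the penalty by a cut condition.

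Equal rates in the iteration count do not imply equal dependence on the network. With spectral gap $\delta$, the classical method needs on the order of $R^2/(\delta\varepsilon^2)$ iterations. The cut condition calls for a penalty factor of order $1/\delta$ in the worst case, and the penalty argument then gives $DR^2/(\delta^2\varepsilon^2)$ iterations for the sign algorithm. That argument does not tell how much of the difference is real, or how many bits remove it.

Most work on quantized optimization concerns encoded messages. Uniform rounding of absolute states is analyzed in [7], [8], and quantizers that adapt over time in [9], [10]. One-bit gradient messages for resource allocation are studied in [14]. Geometrically spaced levels are classical in control [11], and have been used for consensus with relative measurements [12] and for distributed optimization [13]. The network-dependent lower bounds in [4]–[6] concern exact communication. We are not aware of an earlier lower bound on the iteration count that covers all static monotone quantizers of relative state.

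This paper determines the tradeoff for the multi-level extension of the algorithm in [1], with prescribed weights, a common odd monotone quantizer and a constant stepsize $\rho$. The error is averaged over the agents, and the initial states are arbitrary, as in [1]. For a quantizer with $M$ positive levels, the governing quantities are
$$r=(D/\delta)^{1/(2M)},\qquad \Gamma=r/\delta. \tag{1}$$
A $b$-bit quantizer has $M=2^{b-1}$.

We first give an explicit quantizer whose residual error is $O(\rho\Gamma)$ on every network. For one bit, this lowers the iteration bound above from $D\delta^{-2}$ to $\sqrt D\,\delta^{-3/2}$, in units of $R^2/\varepsilon^2$. The proof uses a Lyapunov function that is insensitive to chattering. It extends a potential that Long and Narayanan [15] introduced for a chip-firing game.

Our main result is the matching lower bound. For $\delta\le2^{-10}$ and $M\le\sqrt{D/\delta}$, we construct one network on which every $M$-level quantizer has residual error $\Omega(\rho\Gamma)$, wherever its levels and thresholds are placed. The intuition is as follows. The output needed to balance the subgradients varies between instances by a factor of about $\sqrt{D/\delta}$, so $M$ levels must miss some required value by a factor of about $r$. If the next level has a high threshold, the agents stall far apart. If it has a low threshold, they oscillate, and the oscillation hides a disagreement that accumulates across the network.

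Finally, we return to the sign algorithm of [1]. For $D\ge2$, we show that nonincreasing stepsizes with a moderate first step cannot improve the order $\sqrt D\,\delta^{-3/2}$ for the last or averaged iterates, even when the horizon is known.

Section II states the model. Sections III and IV prove the upper and lower bounds, Section V treats diminishing stepsizes, and Section VI concludes. Two proofs are deferred to the appendices.

**Notation**: The state of agent $i$ at time $k$ is $x_i^k\in\mathbb R^D$, and $\mathbf x^k$ stacks all states. Coordinates are indexed by $t$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of the absolute entries, $\mathbf 1$ for the all-ones vector, and $(y)_+=\max\{y,0\}$. Scalar functions act on vectors coordinatewise, and $\operatorname{sgn}(0)=0$. The symbol $\nabla f_i(x)$ stands for an arbitrary subgradient.

## II. PROBLEM FORMULATION

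### A. The Network and the Objective

A network on $n\ge2$ agents is given by weights $a_{ij}=a_{ji}\ge0$ with $a_{ii}=0$. The degree of agent $i$ is $\sum_j a_{ij}$. The spectral gap is the second smallest eigenvalue of the Laplacian.

**Assumption 1:** All degrees are at most one, and the spectral gap is at least $\delta\in(0,1]$. That is, every $y\in\mathbb R^n$ with mean $\bar y$ satisfies
$$\sum_{i<j}a_{ij}(y_i-y_j)^2\ge\delta\sum_i(y_i-\bar y)^2. \tag{2}$$

**Assumption 2:** Each $f_i:\mathbb R^D\to\mathbb R$ is convex and 1-Lipschitz, and $f=\frac1n\sum_if_i$ attains its minimum $f^\star$.

### B. The Algorithms

The sign algorithm of [1], with penalty factor $\lambda>0$ and stepsizes $\rho_k>0$, is
$$x_i^{k+1}=x_i^k+\lambda\rho_k\sum_ja_{ij}\operatorname{sgn}(x_j^k-x_i^k)-\rho_k\nabla f_i(x_i^k). \tag{Algo. 1}$$

**Definition 1:** An *$M$-level quantizer* is an odd nondecreasing function $q:\mathbb R\to\mathbb R$ with at most $M$ positive values. It is a *$b$-bit quantizer* if $M=2^{b-1}$.

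As in [1], the output zero is not counted. Our lower bound therefore allows a dead zone at no cost, while our upper bound uses zero only at exact ties. The multi-level algorithm is
$$x_i^{k+1}=x_i^k+\sum_ja_{ij}\,q(x_j^k-x_i^k)-\rho\nabla f_i(x_i^k). \tag{Algo. 2}$$
We call the pair $(q,\rho)$, with $\rho>0$, a *design*. The choice $q=\lambda\rho\operatorname{sgn}$ gives Algo. 1 with a constant stepsize, and a linear $q$ gives the classical method.

### C. The Performance Measure

A *run* is a trajectory of the algorithm on costs satisfying Assumption 2. It has *radius at most $R$* if $\frac1n\sum_i\|x_i^0-x^\star\|^2\le R^2$ for some minimizer $x^\star$. The error of $\mathbf y=(y_1,\dots,y_n)$ is
$$e(\mathbf y)=\frac1n\sum_if(y_i)-f^\star .$$
An *output at time $K$* is either

1. a convex combination of $\mathbf x^0,\dots,\mathbf x^K$, or
2. a vector $\mathbf y$ with $y_i\in\{x_i^0,\dots,x_i^K\}$ for every $i$.

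This covers the last iterate, weighted averages, and the best iterate of each agent used in [1]. Let $e_K$ be the least error of an output at time $K$. The *residual* of a run is $\lim_{K\to\infty}e_K$, which exists because $e_K$ is nonincreasing.

**Definition 2:** A design is *$\varepsilon$-accurate* on a network if every run has residual at most $\varepsilon$.

A residual bound valid from every initial state is the type of guarantee given for constant stepsizes in [1, Theorem 6].

## III. A GEOMETRIC QUANTIZER AND ITS CONVERGENCE

### A. The Quantizer

Given $M$ and $\rho$, with $r$ as in (1), define the levels $\gamma_l=8\rho\,\delta^{-1}r^{\,l-M}$ for $l=1,\dots,M$. Set
$$q(z)=\gamma_{l(z)}\operatorname{sgn}(z),\qquad l(z)=\max\big(\{1\}\cup\{l:6\gamma_l\le|z|\}\big). \tag{3}$$
For $M=1$, this gives Algo. 1 with $\lambda=8/\delta$.

**Theorem 1:** Suppose that Assumptions 1 and 2 hold. Every run of Algo. 2 with the quantizer (3) and radius at most $R$ satisfies
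$$\frac1K\sum_{k=0}^{K-1}e(\mathbf x^k)\le\frac{R^2+16\rho^2\Gamma^2}{2\rho K}+133\rho\Gamma . \tag{4}$$
In particular, the design with $\rho=\varepsilon/(266\Gamma)$ is $\varepsilon$-accurate. If $R\ge\varepsilon$ and $K\ge267\,\Gamma R^2/\varepsilon^2$, its running average $\frac1K\sum_{k<K}\mathbf x^k$ has error at most $\varepsilon$.

### B. A Lyapunov Function for Chattering Iterations

Translate the problem so that $x^\star=0$. For a state $\mathbf x$ and a scalar function $\varphi$, abbreviate
$$\sum\nolimits_{\mathcal E}\varphi(z):=\sum_{i<j}a_{ij}\sum_{t=1}^D\varphi(x_{it}-x_{jt}).$$
For an odd nondecreasing $q$, put $\gamma=\lim_{z\downarrow0}q(z)$ and $\tilde q=q-\gamma\operatorname{sgn}$, and define
$$V(\mathbf x)=\|\mathbf x\|^2-\gamma\sum\nolimits_{\mathcal E}|z| .$$
If $q=\gamma\operatorname{sgn}$ and the costs vanish, then $V(\mathbf x^k)=\langle\mathbf x^k,\mathbf x^{k+1}\rangle$, which is the potential of [15]. The next lemma quantifies its decrease in the presence of subgradients and further levels.

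**Lemma 1:** Let $\mathbf x^+$ follow $\mathbf x$ under Algo. 2, and let $\mathbf g$ stack the subgradients used. Then
$$V(\mathbf x^+)-V(\mathbf x)\le-2\sum\nolimits_{\mathcal E}\phi(z)-2\rho\langle\mathbf x,\mathbf g\rangle+3n\rho\gamma\sqrt D+2n\rho^2,$$
where $\phi(z)=\gamma(|z|-2\gamma)_++|\tilde q(z)|\,\big(|z|-3\gamma-2|\tilde q(z)|\big)$.

*Proof:* Write $\mathbf x^+=\mathbf x-\gamma\mathbf u-\mathbf v$, where
$$u_i=\sum_ja_{ij}\operatorname{sgn}(x_i-x_j),\qquad v_i=\sum_ja_{ij}\tilde q(x_i-x_j)+\rho g_i .$$
Let $z^+$ denote the edge differences of $\mathbf x^+$. Symmetry of the weights gives $\langle\mathbf x,\mathbf u\rangle=\sum_{\mathcal E}|z|$ and $\langle\mathbf x^+,\mathbf u\rangle=\sum_{\mathcal E}\operatorname{sgn}(z)z^+$. Since $\|\mathbf x^+\|^2-\|\mathbf x\|^2=-\langle\mathbf x^++\mathbf x,\gamma\mathbf u+\mathbf v\rangle$, we obtain the identity
$$V(\mathbf x^+)-V(\mathbf x)=-\gamma\sum\nolimits_{\mathcal E}\big(|z^+|+\operatorname{sgn}(z)z^+\big)-2\langle\mathbf x,\mathbf v\rangle+\gamma\langle\mathbf u,\mathbf v\rangle+\|\mathbf v\|^2 .$$
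The entries of $\mathbf u$ lie in $[-1,1]$. Hence, on edge $\{i,j\}$ and in coordinate $t$,
$$|z^+|+\operatorname{sgn}(z)z^+\ge2\big(|z|-|z^+-z|\big)_+\ge2(|z|-2\gamma)_+-2|v_{it}|-2|v_{jt}| .$$
As the degrees are at most one, it follows that
$$V(\mathbf x^+)-V(\mathbf x)\le-2\gamma\sum\nolimits_{\mathcal E}(|z|-2\gamma)_+-2\langle\mathbf x,\mathbf v\rangle+3\gamma\|\mathbf v\|_1+\|\mathbf v\|^2 .$$
The proof is finished by substituting
$$\begin{aligned}
\langle\mathbf x,\mathbf v\rangle&=\sum\nolimits_{\mathcal E}|z||\tilde q(z)|+\rho\langle\mathbf x,\mathbf g\rangle,\\
\|\mathbf v\|_1&\le2\sum\nolimits_{\mathcal E}|\tilde q(z)|+n\rho\sqrt D,\\
\|\mathbf v\|^2&\le4\sum\nolimits_{\mathcal E}\tilde q(z)^2+2n\rho^2,
\end{aligned}$$
where the last line uses the Cauchy–Schwarz inequality and $\sum_ja_{ij}\le1$. ∎

Because the quantizer saturates, we need a version of (2) for a function of linear growth. We obtain it by a nonlinear change of variables, in the manner of Matoušek [16].

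**Lemma 2:** Let $T>0$ and $H(z)=\min\{z^2,T|z|\}$. For every $\mathbf x$, there is $\mu\in\mathbb R^D$ such that
$$\sum_i\|x_i-\mu\|\le\frac{nT}4+\frac2{T\delta}\sum\nolimits_{\mathcal E}H(z).$$

*Proof:* Let $\psi(y)=\operatorname{sgn}(y)\sqrt{H(y)}$. We first check that
$$(\psi(y)-\psi(y'))^2\le2H(y-y').$$
If $y$ and $y'$ have the same sign, this holds because $\psi$ is increasing and concave on $[0,\infty)$ with $\psi(0)=0$. Otherwise, the left side is at most $2H(y)+2H(y')$. This is at most $2H(|y|+|y'|)$, because $H(y)/y$ is nondecreasing for $y>0$.

By continuity, choose $\mu_t$ with $\sum_i\psi(x_{it}-\mu_t)=0$. Applying (2) in each coordinate yields
$$\sum_{i,t}H(x_{it}-\mu_t)\le\frac2\delta\sum\nolimits_{\mathcal E}H(z).$$
It remains to note that $\|y\|\le T/4+\frac1T\sum_tH(y_t)$ for all $y\in\mathbb R^D$. Indeed, a coordinate with $|y_t|>T$ contributes at most $|y_t|=H(y_t)/T$. If the other coordinates have squared norm $Q$, they contribute at most $\sqrt Q\le T/4+Q/T$. ∎

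### C. Proof of Theorem 1

Here $\gamma=\gamma_1$, and $r^M=\sqrt{D/\delta}$ gives
$$\gamma\sqrt D=8\rho\Gamma\sqrt\delta,\qquad D\gamma^2/r=64\rho^2\Gamma . \tag{5}$$
Take $T=6r\gamma_M=48\rho\Gamma$. If $|z|\ge6\gamma$, then (3) implies
$$\frac{\min\{|z|,T\}}{6r}\le|q(z)|\le\frac{|z|}6,$$
so $\phi(z)\ge|z||q(z)|/2\ge H(z)/(12r)$. If $|z|<6\gamma$, then $\tilde q(z)=0$, $\phi(z)\ge0$ and $H(z)\le36\gamma^2$. In both cases,
$$\phi(z)\ge\frac{H(z)}{12r}-\frac{3\gamma^2}r. \tag{6}$$

For any $\mu$, the Lipschitz property and convexity give
$$n\,e(\mathbf x)\le\sum_i\big(f_i(\mu)-f_i(0)\big)+\sum_i\|x_i-\mu\|\le\langle\mathbf x,\mathbf g\rangle+2\sum_i\|x_i-\mu\| . \tag{7}$$
Since $8\rho/(T\delta)=1/(6r)$, Lemma 2 yields
$$2n\rho\,e(\mathbf x)\le2\rho\langle\mathbf x,\mathbf g\rangle+n\rho T+\frac1{6r}\sum\nolimits_{\mathcal E}H(z).$$
Combine this with Lemma 1, (6) and $\sum_{\mathcal E}1\le nD/2$. By (5) and $\Gamma\ge1$,
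$$\begin{aligned}
2n\rho\,e(\mathbf x)&\le V(\mathbf x)-V(\mathbf x^+)+n\big(\rho T+3D\gamma^2/r+3\rho\gamma\sqrt D+2\rho^2\big)\\
&\le V(\mathbf x)-V(\mathbf x^+)+(48+192+24+2)\,n\rho^2\Gamma .
\end{aligned}$$
Moreover, $V(\mathbf x^0)\le nR^2$, and every $\mathbf x$ satisfies
$$V(\mathbf x)\ge\|\mathbf x\|^2-\gamma\|\mathbf x\|_1\ge-nD\gamma^2/4\ge-16n\rho^2\Gamma^2 .$$
Summing over $k$ proves (4). The remaining statements follow by substitution and the convexity of $e$. ∎

## IV. A LOWER BOUND FOR EVERY $M$-LEVEL QUANTIZER

This section shows that Theorem 1 cannot be improved by more than an absolute factor, even by a designer who knows the network.

**Theorem 2:** Let $D\ge1$, $0<\delta\le2^{-10}$ and $1\le M\le\sqrt{D/\delta}$. There is a network $\mathcal G$ satisfying Assumption 1, with spectral gap exactly $\delta$, on which the following holds for every $M$-level quantizer and every $\rho>0$.

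(a) Some run of Algo. 2 has $e_K\ge2^{-28}\rho\Gamma$ for all $K$.

(b) If the design is $\varepsilon$-accurate and $R\ge4\varepsilon$, then some run of radius at most $R$ has $e_K\ge2\varepsilon$ for all $K\le2^{-31}\,\Gamma R^2/\varepsilon^2$.

### A. The Network

Let $N$ be the largest power of two with $\delta N^2\le1/16$. Put $S=N\sqrt D$, $d_0=\delta N^2/2$ and $m=\lceil\log_2(16M)\rceil$. Then
$$N\ge8,\qquad N>\frac1{8\sqrt\delta},\qquad S>\frac18\sqrt{D/\delta},\qquad 2^{-7}<d_0\le2^{-5}. \tag{8}$$
We use three kinds of weighted graphs.

* For $p=2,4,8,\dots,N$, the *path* $\mathcal P_p$ has nodes $1,\dots,p$. The edge $\{j,j+1\}$ has weight $w_j=\frac\delta2j(p-j)$.
* The *cycle* $\mathcal C$ has nodes $-N+1,\dots,N$ in cyclic order. Each edge has weight $d_0/2$.
* The *switch* $\mathcal H$ has node set $\{-1,1\}^m$. Any two distinct nodes are joined with weight $2^{-m-4}$. This weight is increased by $2^{-l-1}$ if they differ only in entry $l$.

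Let $\mathcal G$ be the Cartesian product of all these graphs. An agent is a tuple with one entry in each factor. Two agents that differ in exactly one entry are joined with the weight of that factor, and there are no other edges.

For an agent $i$ with cycle entry $j$ and switch entry $\nu$, and for a nonempty set $J\subseteq\{1,\dots,m\}$, define
$$h_i=|j|-\frac N2,\qquad\chi_i^J=(-1)^j\prod_{l\in J}\nu_l . \tag{9}$$
The function $h$ changes by $\pm1$ along cycle edges and is constant along all other edges. It takes each integer value in $(-N/2,N/2)$ on a fraction $1/N$ of the agents, and each of $\pm N/2$ on a fraction $1/(2N)$.

**Lemma 3:** Each path has spectral gap $\delta$, and the other factors have spectral gap at least $\delta$. The network $\mathcal G$ has degrees at most one and spectral gap $\delta$. The total weight joining an agent to agents of opposite sign $\chi^J$ is a number $d_J$ that does not depend on the agent. Every $d\in[1/16,1/2]$ lies within $1/(32M)$ of some $d_J$.

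*Proof:* See Appendix A. ∎

### B. Stationary and Oscillating Runs

Replacing $x$ by $x/\rho$, $q(z)$ by $q(\rho z)/\rho$ and $f_i(x)$ by $f_i(\rho x)/\rho$ makes the stepsize one and divides all errors by $\rho$. We therefore take $\rho=1$ in this subsection and in the proof of Theorem 2(a).

The first construction exploits any large input that has a small output.

**Lemma 4:** Let $q$ be odd and nondecreasing, and let $z>0$ satisfy $q(z)\le1/(2\delta)$. With the convention $1/0=\infty$, some run on $\mathcal G$ has residual at least
$$\frac z{32}\min\Big\{S,\frac1{\delta q(z)}\Big\}.$$

*Proof:* Let $\sigma\in[2,S]$ be the minimum above. Consecutive terms of the list
$$2,\ 4,\ \dots,\ N,\ N\sqrt2,\ N\sqrt3,\ \dots,\ N\sqrt D$$
have ratio at most two. Hence there are a path $\mathcal P_p$ and an integer $1\le D'\le D$ with $\sigma/2\le p\sqrt{D'}\le\sigma$.

For an agent $i$ with entry $j$ in $\mathcal P_p$, let $c_i=j-(p+1)/2$, which is nonzero. Define
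$$f_i(x)=\sum_{t=1}^{D'}\Big[-\delta q(z)\,c_ix_t+\frac1{2\sqrt{D'}}\big(-\operatorname{sgn}(c_i)x_t\big)_+\Big]. \tag{10}$$
This function is convex, with Lipschitz constant at most $\frac12\delta q(z)p\sqrt{D'}+\frac12\le1$. The $c_i$ are distributed symmetrically about zero, so $f(x)=\frac1{4\sqrt{D'}}\sum_{t\le D'}|x_t|$ and $f^\star=0$.

Start agent $i$ at $zc_i$ in the first $D'$ coordinates and at zero in the others. Only edges of the factor $\mathcal P_p$ carry nonzero differences. With $w_0=w_p=0$, the coupling term in each of the first $D'$ coordinates is
$$(w_j-w_{j-1})q(z)=-\delta c_iq(z).$$
The cost $f_i$ is differentiable at this state, and its gradient equals the coupling term. The state is therefore stationary. The mean of $|c_i|$ is $p/4$, so the error is $zp\sqrt{D'}/16\ge z\sigma/32$. ∎

The second construction exploits any output that is large compared with its input. For an $M$-level quantizer, let
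$$Z=\sup\{z\ge0:q(z)\ge4z\},$$
which is finite. By monotonicity,
$$4Z\le q(z)<4z\qquad\text{for all }z>Z. \tag{11}$$

**Lemma 5:** Suppose that $Z\ge2/\sqrt D$, and let $M'$ be the number of values of $q$ on $(Z,2Z)$. Then some run on $\mathcal G$ has residual at least $2^{-10}ZS/M'$.

*Proof:* By (11), these values are positive, so $M'\le M$. The level sets of $q$ are intervals. Hence $q$ equals a constant $\ell\in[4Z,8Z)$ on some open subinterval of $(Z,2Z)$ of length $Z/M'$. Let $z^\circ$ be its midpoint, and put $\theta=1/\sqrt D\le Z/2$.

We have $(z^\circ-\theta)/\ell\in[1/16,1/2]$. By Lemma 3, there is a set $J$ such that $\alpha:=d_J\ell+\theta$ satisfies $|\alpha-z^\circ|\le Z/(4M')$. With $s=Z/(8M')$, this gives
$$q(\alpha-s)=q(\alpha)=q(\alpha+s)=\ell. \tag{12}$$
Write $\chi=\chi^J$, and take the 1-Lipschitz costs $f_i(x)=\theta\sum_{t=1}^D|x_t-sh_i|$. We claim that
$$x_i^k=\Big(sh_i+(-1)^k\chi_i\frac\alpha2\Big)\mathbf 1 \tag{13}$$
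is a run.

A neighbor with the same sign $\chi$ is not a cycle neighbor, so it has the same state and contributes nothing. For a neighbor of opposite sign, each coordinate of the relative state is $-(-1)^k\chi_i$ times one of $\alpha-s$, $\alpha$, $\alpha+s$. The gradient of $f_i$ is $(-1)^k\chi_i\theta\mathbf 1$. By (12), the step of agent $i$ is
$$-(-1)^k\chi_i(d_J\ell+\theta)\mathbf 1=-(-1)^k\chi_i\alpha\mathbf 1,$$
which agrees with (13).

It remains to bound the error. Since the $h_i$ are distributed symmetrically, zero minimizes $f$, and for $y\in\mathbb R$,
$$f(sy\mathbf 1)-f^\star=\frac{s\sqrt D}n\sum_i(|y|-|h_i|)_+ .$$
For $|y|\ge N/8$, this is at least $s\sqrt D\,(N/8)^2/N=sS/64$.

Every output has the form $y_i=s(h_i\pm\beta)\mathbf 1$, where the sign may depend on $i$ but $\beta$ does not. An open interval of length $N/4$ contains $h_i$ for at most a quarter of the agents. Thus at least half of the agents satisfy both $|h_i+\beta|\ge N/8$ and $|h_i-\beta|\ge N/8$. The error is therefore at least $sS/128=2^{-10}ZS/M'$. ∎

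### C. Proof of Theorem 2

*Part (a).* Suppose that $E>0$ bounds the residual of every run on $\mathcal G$. It suffices to prove $E\ge2^{-27}\Gamma$. Put
$$\kappa=32\delta E,\qquad z_0=\frac{32E}S=\frac\kappa{\delta S}.$$

*Claim 1:* $q(z)\ge\min\{z/\kappa,\,1/(2\delta)\}$ for all $z>z_0$.

If $q(z)\le1/(2\delta)$, Lemma 4 gives $z\min\{S,1/(\delta q(z))\}\le32E$. Since $zS>32E$, we must have $z/(\delta q(z))\le32E$, that is, $q(z)\ge z/\kappa$.

*Claim 2:* $E\ge2^{-16}/\delta$.

This is immediate if $\kappa>1/4$. Otherwise $z_0\le1/(32\delta)$, and Claim 1 at $z=1/(8\delta)$ gives $q(z)\ge4z$. Hence $Z\ge1/(8\delta)\ge2/\sqrt D$. By (8) and the bound on $M$, we have $S\ge M/8$. Lemma 5 now gives $E\ge2^{-10}Z/8\ge2^{-16}/\delta$.

*Claim 3:* The number $B=\max\{4\kappa,2\}$ satisfies $B>2^{-10}r$.

Let $M'$ be as in Lemma 5 if $Z\ge2/\sqrt D$, and let $M'=1$ otherwise. Define
$$y_l=\frac{128M'B^{l+1}}{\sqrt{\delta D}},\qquad l=0,1,2,\dots$$
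By (8), $z_0<2B/\sqrt{\delta D}$, so $y_0>64M'z_0$. If $Z\ge2/\sqrt D$, Lemma 5 gives $Z\le32M'z_0$, and thus $y_0>2Z$. If $Z<2/\sqrt D$, then $y_0>2Z$ directly.

In either case, $q$ takes at least $M'$ positive values on $(0,y_0]$. This follows from the definition of $M'$ in the first case, and from Claim 1 in the second.

Whenever $y_l\le1/(8\delta)$, Claim 1 and (11) imply
$$q(y_{l+1})\ge\min\{By_l/\kappa,\,1/(2\delta)\}\ge4y_l>q(y_l).$$
If $y_{M-M'}\le1/(8\delta)$, this produces $M-M'+1$ further positive values of $q$, which is one too many. Therefore $y_{M-M'}>1/(8\delta)$, or equivalently
$$M'B^{M-M'+1}>2^{-10}\sqrt{D/\delta}=2^{-10}r^M .$$
Since $M'\le2^{M'-1}\le B^{M'-1}$, the left side is at most $B^M$. This proves Claim 3.

If $r<2^{11}$, Claim 2 gives $E\ge2^{-27}\Gamma$. If $r\ge2^{11}$, Claim 3 forces $B=4\kappa=2^7\delta E$, and then $E>2^{-17}\Gamma$. This proves (a).

*Part (b).* We return to a general $\rho$. By (a), an $\varepsilon$-accurate design has $\rho\le2^{28}\varepsilon/\Gamma$. Let every cost be $4\varepsilon/R$ times the absolute value of the first coordinate, and start all agents at $(R,0,\dots,0)$. The agents remain equal, and the first coordinate decreases by $4\rho\varepsilon/R$ per step. It stays at least $R/2$ for all $k\le R^2/(8\rho\varepsilon)$, and until then every output has error at least $2\varepsilon$. Finally, $R^2/(8\rho\varepsilon)\ge2^{-31}\Gamma R^2/\varepsilon^2$. ∎

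**Remark 1:** The product is needed only to defeat all designs on one network. If the network may depend on the design, Lemma 4 needs a single path. Lemma 5 needs only the cycle, with its degree raised to $(z^\circ-\theta)/\ell$. These networks satisfy Assumption 1 and have at most $1/(2\sqrt\delta)$ agents.

### D. The Tradeoff

For a given network, consider the least $K$ for which some $\varepsilon$-accurate $b$-bit design achieves $e_K\le\varepsilon$ on every run of radius at most $R$. Let $K_b$ be the supremum of this number over all networks satisfying Assumption 1.

**Corollary 1:** If $\delta\le2^{-10}$, $2^{b-1}\le\sqrt{D/\delta}$ and $R\ge4\varepsilon$, then, with absolute constants,
$$K_b=\Theta\Big(\frac{R^2}{\delta\varepsilon^2}\Big(\frac D\delta\Big)^{2^{-b}}\Big).$$

*Proof:* Apply Theorem 1 and Theorem 2(b) with $M=2^{b-1}$. ∎

**Remark 2:** The factor $R^2/(\delta\varepsilon^2)$ is the familiar complexity with exact relative states; see [4], [5]. It can be checked in our error measure by taking $q(z)=z/4$. Then $\gamma=0$ and $\phi(z)=z^2/8$. Lemma 1, (2) and (7), with $\mu$ the mean state, bound the left side of (4) by $R^2/(2\rho K)+9\rho/\delta$. Conversely, Lemma 4 with $z=2/\delta$ gives, after rescaling, a residual of at least $\rho/(8\delta)$.

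The slowdown caused by quantization is therefore of order $(D/\delta)^{1/2}$ for one bit, $(D/\delta)^{1/4}$ for two bits and $(D/\delta)^{1/8}$ for three. It stays bounded if and only if
$$b\ge\log_2\ln(D/\delta)-O(1).$$
The restriction $2^{b-1}\le\sqrt{D/\delta}$ excludes only resolutions beyond this threshold, where Theorem 1 already gives the exact-state order.

## V. THE SIGN ALGORITHM UNDER DIMINISHING STEPSIZES

Diminishing stepsizes remove the residual of Algo. 1 [1], so one may hope that they also remove the slowdown. The following theorem shows that they do not. The penalty factor and the stepsizes may depend on the network, the dimension, $R$, $\varepsilon$ and the horizon. No accuracy is required outside radius $R$.

**Theorem 3:** Let $D\ge2$, $0<\delta\le2^{-10}$ and $0<\varepsilon\le R/32$. There is a network with at most $\delta^{-1/2}$ agents, degrees at most one and spectral gap $\delta$ that has the following property. Let $\lambda>0$, and let $\{\rho_k\}$ be any nonincreasing positive sequence with
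$$\rho_0(1+\lambda\sqrt D)\le R/4. \tag{14}$$
Then Algo. 1 has a run of radius at most $R$ for which every convex combination of $\mathbf x^0,\dots,\mathbf x^K$ has error at least $2\varepsilon$, where
$$K=\big\lfloor2^{-22}\sqrt D\,\delta^{-3/2}R^2/\varepsilon^2\big\rfloor .$$

*Proof:* See Appendix B. ∎

Condition (14) ensures that one step cannot move an agent by more than $R/4$. The tuning of Theorem 1 with $M=1$ satisfies it, so Theorem 3 is tight up to an absolute constant. The theorem is consistent with [1], whose comparison with the classical method concerns the decay in $k$ on a fixed network.

## VI. CONCLUSIONS

We have determined the worst-case cost of sensing relative states through a common odd monotone $b$-bit quantizer, for the distributed subgradient method with prescribed weights and a constant stepsize. Under the conditions of Corollary 1, the iteration count is multiplied by a factor of order $(D/\delta)^{2^{-b}}$, and geometrically spaced levels are optimal up to a constant. For one bit and $D\ge2$, nonincreasing stepsizes satisfying (14) do not improve this order for the last or averaged iterates.

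Our lower bounds also apply to the worst agent, whereas the upper bound is for the average over agents. The lower bounds use unequal initial states. They do not cover redesigned weights, edge-dependent or randomized quantizers, or agents with memory. We have also not extended Theorem 3 to scalar states or to more than one bit.

## APPENDIX A: PROOF OF LEMMA 3

Let $y\in\mathbb R^p$. The Cauchy–Schwarz inequality along the path gives
$$p\sum_i(y_i-\bar y)^2=\sum_{i<i'}(y_i-y_{i'})^2\le\sum_{j=1}^{p-1}(y_{j+1}-y_j)^2\sum_{i\le j<i'}(i'-i),$$
with equality for $y_j=j$. The inner sum equals $pj(p-j)/2=pw_j/\delta$. Hence $\mathcal P_p$ has spectral gap $\delta$.

The cycle has spectral gap $d_0(1-\cos(\pi/N))\ge2d_0/N^2=\delta$. The weights of the switch dominate those of a complete graph with spectral gap $2^m2^{-m-4}=1/16\ge\delta$. The Laplacian of a Cartesian product is the Kronecker sum of the Laplacians of its factors. Its spectral gap is therefore the smallest of theirs, namely $\delta$.

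Degrees add under the product. The path $\mathcal P_p$ has degrees at most $\delta p^2/4$, and these bounds sum to at most $\delta N^2/3\le1/48$. The cycle contributes at most $1/32$ and the switch at most $9/16$. The total is less than one.

Finally, $\chi^J$ changes sign along both cycle edges at an agent and along no path edge. It also splits the switch into two equal halves. Thus
$$d_J=d_0+\frac1{32}+\sum_{l\in J}2^{-l-1}.$$
As $J$ varies, the last sum takes all values $j2^{-m-1}$ with $1\le j<2^m$. These approximate every point of $[0,1/2]$ to within $2^{-m-1}\le1/(32M)$. For $d\in[1/16,1/2]$, the number $d-d_0-1/32$ lies in $[0,1/2]$, which completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 3

Use the Cartesian product of $\mathcal P_2$ and $\mathcal C$. It has $4N\le\delta^{-1/2}$ agents, and Appendix A gives the required degrees and spectral gap.

*Case (a): $\lambda\le1/(2\delta)$.* Take the costs (10) with $p=2$ and $D'=1$, replacing $q(z)$ by $\lambda$. Start agent $i$ at $(2Rc_i,0,\dots,0)$, whose first coordinate is $\pm R$. As in Lemma 4, the coupling and the gradient cancel, now for every stepsize. The error remains $R/4\ge2\varepsilon$.

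*Case (b): $\lambda>1/(2\delta)$.* We construct a run that oscillates while the stepsizes are large and moves too slowly once they are small.

Let $\Lambda=\lambda d_0$, so that $\Lambda>2^{-8}/\delta\ge4$ by (8). Let $h_i$ be as in (9), and let $\chi_i=(-1)^j$, where $j$ is the cycle entry of agent $i$. Since $N$ is even, direct summation gives
$$\sum_i\chi_ih_i=0,\qquad\frac1n\sum_i|h_i|=\frac N4. \tag{15}$$
Put $D'=D-1$, and write points of $\mathbb R^D$ as $(\xi,\eta)\in\mathbb R^{D'}\times\mathbb R$. Define
$$\theta=\frac1{2\sqrt{D'}},\qquad s=\frac{32\varepsilon}{N\sqrt{D'}},\qquad\beta_i=\frac{2sh_i}R,\qquad f_i(\xi,\eta)=\theta\sum_{t=1}^{D'}|\xi_t-\beta_i\eta| .$$
We have $\sqrt{D'}|\beta_i|\le32\varepsilon/R\le1$, so $f_i$ is 1-Lipschitz. By (15),
$$\frac1n\sum_i\theta D'|\beta_i|=\frac{8\varepsilon}R. \tag{16}$$
The $\beta_i$ are distributed symmetrically about zero. Therefore
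$$f(\xi,\eta)\ge8\varepsilon|\eta|/R,\qquad f^\star=f(0)=0. \tag{17}$$

Let $\rho_*=s/\Lambda$. Let $k_0$ be the first index $k<K$ with $\rho_k<\rho_*$, and put $k_0=K$ if there is none. If $k_0=0$, set $\alpha_0=0$. Otherwise, set
$$\alpha_{k_0}=\rho_*/2,\qquad\alpha_k=\rho_k-\alpha_{k+1}\quad(k<k_0).$$
Because the stepsizes are nonincreasing, backward induction gives
$$\rho_*/2\le\alpha_k\le\rho_k-\rho_*/2\qquad(k<k_0). \tag{18}$$
Define the following vectors in $\mathbb R^D$:
$$o_i=\frac R2(\beta_i\mathbf 1,\,1),\qquad g_i=\theta(\mathbf 1,\,-D'\beta_i),\qquad\omega_i=\Lambda\mathbf 1+g_i .$$
All entries of $\omega_i$ are positive. Start from $x_i^0=o_i+\chi_i\alpha_0\omega_i$. By (14) and (18),
$$\|x_i^0\|\le R/\sqrt2+\rho_0(\Lambda\sqrt D+1)\le R .$$

*Claim 1:* $x_i^k=o_i+(-1)^k\chi_i\alpha_k\omega_i$ for all $k\le k_0$.

Assume the formula at some $k<k_0$. At this point, for every $t\le D'$,
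$$\xi_t-\beta_i\eta=(-1)^k\chi_i\alpha_k\big[\Lambda(1-\beta_i)+\theta(1+D'\beta_i^2)\big].$$
The bracket is positive, so $\nabla f_i(x_i^k)=(-1)^k\chi_ig_i$.

The neighbor of $i$ in the factor $\mathcal P_2$ has the same state. For a cycle neighbor $i'$,
$$x_i^k-x_{i'}^k=(o_i-o_{i'})+(-1)^k\chi_i\alpha_k(\omega_i+\omega_{i'}).$$
In each $\xi$-coordinate, the first term has magnitude $s$, while the second has magnitude $2\alpha_k(\Lambda+\theta)>s$ by (18). In the $\eta$-coordinate, the first term vanishes. Every coordinate therefore has sign $(-1)^k\chi_i$, and agent $i$ moves by $-(-1)^k\chi_i\rho_k\omega_i$. Since $\rho_k-\alpha_k=\alpha_{k+1}$, the formula holds at $k+1$.

*Claim 2:* The mean $\bar\eta^k$ of the agents' $\eta$-coordinates is at least $R/4$ for all $k\le K$.

By Claim 1, (15) and $\sum_i\chi_i=0$, we have $\bar\eta^k=R/2$ for $k\le k_0$. The coupling terms always cancel in the mean. By (16), each later step changes $\bar\eta^k$ by at most $8\rho_*\varepsilon/R$. The total change is at most $R/4$, because (8) and $\sqrt{D'}\ge\sqrt D/2$ give
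$$\frac{R^2}{32\rho_*\varepsilon}=\frac{\Lambda N\sqrt{D'}R^2}{2^{10}\varepsilon^2}\ge2^{-22}\sqrt D\,\delta^{-3/2}\frac{R^2}{\varepsilon^2}\ge K .$$

By Claim 2, every convex combination of $\mathbf x^0,\dots,\mathbf x^K$ has mean $\eta$-coordinate at least $R/4$. Its error is at least $2\varepsilon$ by (17). ∎

## REFERENCES

[1] J. Zhang, K. You, and T. Başar, "Distributed discrete-time optimization in multi-agent networks using only sign of relative state," arXiv:1709.08360, 2017.

[2] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264, 2013.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, 2009.

[4] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," arXiv:1005.2012, 2010.

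[5] A. Olshevsky, "Asymptotic network independence and step-size for a distributed subgradient method," arXiv:2003.06739, 2020.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "Distributed subgradient methods and quantization effects," arXiv:0803.1202, 2008.

[8] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," arXiv:0711.4179, 2007.

[9] T. T. Doan, S. T. Maguluri, and J. Romberg, "Fast convergence rates of distributed subgradient methods with adaptive quantization," arXiv:1810.13245, 2018.

[10] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304, 2021.

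[11] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 46, no. 9, 2001.

[12] M. Guo and D. V. Dimarogonas, "Consensus with quantized relative state measurements," *Automatica*, vol. 49, no. 8, 2013.

[13] M. Doostmohammadian and S. Pequito, "Logarithmically quantized distributed optimization over dynamic multi-agent networks," arXiv:2410.20345, 2024.

[14] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," arXiv:2610.24431, 2026.

[15] J. Long and B. Narayanan, "Diffusion on graphs is eventually periodic," arXiv:1704.04295, 2017.

[16] J. Matoušek, "On embedding expanders into $\ell_p$ spaces," *Israel J. Math.*, vol. 102, 1997.
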